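# Implicit Kernels with Odd Lipschitz Samplers of Fixed Latent Dimension Are Learnable from Pairs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit kernel is a shift-invariant kernel specified by a sampler of its spectral distribution. Such kernels are trained by nonconvex heuristics, and the general methods with guarantees take time exponential in the dimension or in the size of the frequencies. We show that continuity of the sampler removes this cost. Suppose the sampler is odd and $L$-Lipschitz with latent dimension $p$, and we observe random pairs with unbiased similarity labels of bounded variance. For every data distribution on the unit ball of $\mathbb R^d$, a layerwise alignment algorithm learns the kernel to $L^2$ error $\epsilon$ in time $\mathrm{poly}(d)(pL/\epsilon)^{O(p)}$. Its output is a deep feature map. The exponent has the optimal order among statistical query algorithms when $p\le d-2$ and $L$ exceeds a fixed polynomial in $d$. Such algorithms need $2^{\Omega(d)}$ resources for a kernel with one isolated frequency. We also treat a single regression task with Gaussian inputs, drawn from a Gaussian process with an unknown kernel of the same type. For fixed $p$, we learn a sampler for Random Kitchen Sinks in quasi-polynomial time.

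## 1 Introduction

The quality of a kernel method depends on its kernel, and much work has gone into choosing the kernel from data. Multiple kernel learning optimizes over a given finite list (Lanckriet et al., 2004). For shift-invariant kernels one can instead learn the spectral distribution, as a Gaussian mixture (Wilson and Adams, 2013) or as a finite set of frequencies (Sinha and Duchi, 2016; Bullins et al., 2018). In *Implicit Kernel Learning* (IKL), Li et al. (2019) represent it by a network that turns Gaussian noise into frequencies. They report that this sampler trains more easily than a finite set of frequencies, and they leave the theory open.

The guarantees for IKL are statistical: they describe an exact maximizer of the empirical objective. Finding a good kernel is a separate difficulty. A grid of frequencies has size exponential in the dimension. Polynomial approximation, in the style of Shalev-Shwartz et al. (2011), has cost exponential in the size of the frequencies. So does the algorithm of Diakonikolas and Kane (2024) for positive sums of cosines under Gaussian inputs. In general this cost appears unavoidable, since a single periodic unit is already hard to learn (Song et al., 2017; Song et al., 2021).

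Those hard examples have isolated frequencies. A continuous odd sampler cannot produce them, because its range is connected and contains the origin. We prove that a learner can follow this range outward from the origin. The cost is polynomial in the distance travelled, however the range bends or branches.

Section 2 describes the model. Section 3 considers unbiased similarity labels and an arbitrary data distribution on the unit ball. There we learn two classes of kernels in polynomial time: those with odd Lipschitz samplers of fixed latent dimension, and uniform mixtures over bandwidths with polynomially bounded spectral variance and polynomial eigenvalue decay. We also prove statistical query lower bounds. Section 4 considers a single Gaussian process task with Gaussian inputs, and gives a two-stage algorithm that is quasi-polynomial for fixed latent dimension. Section 5 discusses what remains open. All proofs are in the appendices.

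## 2 Kernel Learning

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for $L^2$ and operator norms. The data distribution is $P$, and $\phi_\omega(x)=e^{i\omega^\top x}$. Kernels are compared in $L^2(P\otimes P)$. Running times assume real arithmetic and exact eigendecompositions.

**Bochner's theorem.** A continuous real shift-invariant kernel with $k(x,x)=1$ is positive semidefinite exactly when
$$k(x,x')=\int\phi_\omega(x)\overline{\phi_\omega(x')}\,d\mu(\omega)$$
for a symmetric probability measure $\mu$, called its spectral distribution.

### 2.1 Implicit Kernels

A sampler $h:\mathbb R^p\to\mathbb R^d$ defines the kernel
$$k_h(x,x')=\mathbb E_{\nu\sim N(0,I_p)}\cos\big(h(\nu)^\top(x-x')\big).$$

**Assumption 1.** For some $L\ge1$, the sampler $h$ is odd, satisfies $|h(\nu)|\le L|\nu|$, and is $L$-Lipschitz on each open orthant.

Every odd $L$-Lipschitz map qualifies, whatever its architecture. So does the parametrization $\mathrm{sign}(\nu)\circ\tilde h(\mathrm{abs}(\nu))$ of Li et al., provided $\tilde h$ is $L$-Lipschitz and $\tilde h(0)=0$.

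**Similarity labels.** Kernel alignment (Cristianini et al., 2002) scores a kernel by its correlation with a similarity label $s$. We study the case in which that label is unbiased.

**Assumption 2.** $P$ is supported on the unit ball. We observe independent triples $(x,x',s)$, where $x$ and $x'$ are independent draws from $P$, and
$$\mathbb E[s\mid x,x']=k(x,x'),\qquad \mathbb E[s^2\mid x,x']\le10 .$$
Here $k$ is an unknown continuous positive semidefinite kernel with $k(x,x)\le1$.

This covers binary similar/dissimilar labels. It also covers many tasks drawn from a Gaussian process with covariance $k$, with two examples per task, independent noise of variance at most one, and $s=yy'$. The learner does not know $P$ and does not choose the pairs.

## 3 Kernel Alignment with Continuation

### 3.1 Training by Continuation

Suppose the current features approximately span $\phi_\omega$. Since $\phi_{\omega+\Delta}\approx(1+i\Delta^\top x)\phi_\omega$, multiplying them by $(1,x)$ captures all nearby frequencies at once. This multiplies the number of features by $d+1$, so we then keep only the $r$ directions of largest alignment.

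> **Algorithm 1: Kernel alignment with continuation**
>
> **Input:** depth $T$, width $r$, batch size $N$. Set $v_0(x)=1$.
>
> For $t=1,\dots,T$:
>
> 1. **Grow.** Set $u_t(x)=\bar v_{t-1}(x)\otimes(1,x)$, where $\bar v=v\,\mathbf 1\{|v|\le r\}$.
> 2. **Whiten.** Let $\hat G$ be the average of $u_tu_t^\top$ over $N$ fresh points. Set $w_t=(\hat G+I/r)^{-1/2}u_t$.
> 3. **Align.** Let $\hat A$ be the symmetrized average of $s\,w_t(x)w_t(x')^\top$ over $N$ fresh triples.
> 4. **Prune.** Let $Q$ contain the top $r$ eigenvectors of $\hat A$, or all of them if there are fewer. Set $v_t=Q^\top w_t$.
>
> **Output:** $v=v_T$ and $\hat k(x,x')=v(x)^\top(Q^\top\hat AQ)_+v(x')$, where $(\cdot)_+$ is the positive part.

### 3.2 Property of Continuation

Let $K$ be the integral operator of $k$ on $L^2(P)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Define
$$\chi_r(\omega)=\langle\phi_\omega,(I+rK)^{-1}\phi_\omega\rangle,\qquad D_v(\omega)=1-\big|\mathbb E[v(x)\phi_\omega(x)]\big|^2 .$$
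The first quantity is a rescaled ridge leverage function (Bach, 2017). It is small when a learner who knows $k$ can represent $\phi_\omega$ cheaply. When $\mathbb E\,vv^\top\preceq I$, the second bounds the squared distance from $\phi_\omega$ to the span of the learned features.

**Theorem 1.** *Under Assumption 2, let $N\ge44Tr^8/\eta$. With probability at least $1-\eta$, the output of Algorithm 1 satisfies $\mathbb E\,vv^\top\preceq I$ and*
$$D_v(\omega_T)\le\sum_{t=1}^T\Big(4|\omega_t-\omega_{t-1}|^2+150\,\chi_r(\omega_t)\Big)\tag{1}$$
*simultaneously for all sequences $0=\omega_0,\omega_1,\dots,\omega_T$ in $\mathbb R^d$.*

The errors of the layers add, although the features have degree as high as $T$. A path of length $\ell$ contributes only $4\ell^2/T$ to the first term. The algorithm never locates a path, and one run serves all of them. Applying (1) along paths supplied by the sampler gives our main result.

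**Theorem 2.** *Suppose Assumption 2 holds, and let $\epsilon\le1/2$. In each case below, with the stated parameters known, Algorithm 1 achieves $\|\hat k-k\|\le\epsilon$ with probability at least $0.99$.*

*(a) Let $k=k_h$, where $h$ satisfies Assumption 1. Then $(pL/\epsilon)^{O(p)}$ triples and time $\mathrm{poly}(d)(pL/\epsilon)^{O(p)}$ suffice.*

*(b) Let the spectral distribution of $k$ be the law of $b\xi$, where $\xi$ is any symmetric random vector and $b$ is independent and uniform on $[0,1]$. Suppose $\mathbb E|b\xi|^2\le u$ and $\sum_{j>n}\lambda_j\le10^{-8}\epsilon^6/u^2$, with $u,n\ge1$. Then time $\mathrm{poly}(d,n,u,1/\epsilon)$ suffices.*

*On the same event, every function in the unit ball of the reproducing kernel Hilbert space of $k$ is within $\epsilon$ of $a^\top v$ for some $|a|\le1$.*

Part (a) needs no assumption on eigenvalues, and is useful when $p\ll d$. Li et al. take $p=d$. Part (b) allows any latent dimension, at the price of mixing over bandwidths. Its parameter $u$ is the spectral variance that IKL constrains. If $\lambda_j\le Bj^{-\beta}$ for a fixed $\beta>1$, its running time is $\mathrm{poly}(d,B,u,1/\epsilon)$.

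### 3.3 Samplers versus Isolated Frequencies

A statistical query algorithm (Kearns, 1998) sees the data only through expectations of $[-1,1]$-valued functions, each answered to a tolerance $\zeta\le1/4$. If it makes $q$ queries, we call $(q+1)/\zeta^2$ its *cost*. For bounded labels, Algorithm 1 can be run in this model with cost $\mathrm{poly}(d,r,T)$.

**Theorem 3.** *Let $d\ge3$, let $P$ be uniform on the unit sphere, and let $s\in\{\pm1\}$. Say that an algorithm learns a class if it achieves $\|\hat k-k\|\le1/4$ with probability at least $1/2$ for every $k$ in the class.*

*(a) Let $1\le p\le d-2$, $\Lambda\ge2$ and $L=400d^3\Lambda^5$. Learning the kernels of Assumption 1 by statistical queries has cost at least $\Lambda^{p/2}/4$.*

*(b) Learning the kernels $\cos(\omega^\top(x-x'))$ with $|\omega|=4d$ by statistical queries has cost at least $2^{d/2}/6$.*

*(c) Suppose a fixed space $U\subset L^2(P)$ is such that $U\otimes U$ contains a $1/4$-approximation to every kernel of Assumption 1 with $p=1$ and $L=12800d^3$. Then $\dim U\ge2^d/50$.*

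Thus, at constant accuracy, the statistical query complexity is $L^{\Theta(p)}$ once $p\le d-2$ and $L$ exceeds a fixed polynomial in $d$. By (c), learning the features gives an exponential saving even for $p=1$.

Very little mass is needed to connect a spectrum. Let $\mathrm{clip}$ be the projection onto $[-1,1]$, and let $M\ge1$. The sampler $h(\nu)=\mathrm{clip}(M\nu)\,\omega$ puts all but $1/M$ of its mass on the hard frequencies $\pm\omega$ of (b). Theorem 2 nevertheless learns its kernel in time $\mathrm{poly}(d,M,1/\epsilon)$.

**Comparison with Existing Works.** Building features by repeated multiplication and orthogonalization comes from the Basis Learner of Livni et al. (2013). Compressing each level with a positive semidefinite moment matrix comes from Liu and Li (2022) and Diakonikolas and Kane (2024). Dandi et al. (2026) also select features layer by layer from label-weighted moments. The new step here is the continuation argument behind (1), which tracks Fourier features along paths. To our knowledge, Theorem 2 is the first guarantee for these classes that is polynomial in both the dimension and the size of the frequencies.

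Diakonikolas et al. (2026) and Zheng (2026) recently learned positive sums of ReLUs in fully polynomial time. Their results concern Gaussian inputs and ridge functions, whose spectra lie on straight lines. The role of connectivity in our setting resembles that of the staircase property for Boolean functions (Abbe et al., 2021).

## 4 Random Kitchen Sinks with Continuation

We now observe ordinary examples $(x,y)$ from one task, with $x\sim N(0,I_d)$. The label $s=yy'$ then defines a kernel of rank one, so Theorem 2 does not apply. We can still follow the spectrum, and this time we recover a sampler.

**Two-Stage Approach.** As in Sinha and Duchi (2016) and Li et al. (2019), the first stage chooses a spectral distribution. The second stage runs Random Kitchen Sinks (Rahimi and Recht, 2009) on fresh frequencies. The alignment of a single frequency is
$$\mathbb E\big[yy'\cos(\omega^\top(x-x'))\big]=|c(\omega)|^2,\qquad c(\omega)=\mathbb E\big[ye^{-i\omega^\top x}\big].$$
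Fix $0<\tau\le1/2$. Call $\omega$ *heavy* if $|c(\omega)|\ge\tau$. Call it *reachable* if there is a chain $0=\omega_0,\omega_1,\dots,\omega_n=\omega$ with steps of length at most one in which $\omega_1,\dots,\omega_n$ are heavy.

Set $\rho^2=\lceil32\ln(2/\tau)\rceil$. With $\mathrm{He}_j(x)$ the Hermite tensor of order $j$, define
$$H_j(a)=\frac{\mathbb E[ye^{-ia^\top x}\mathrm{He}_j(x)]}{\sqrt{j!}},\qquad \mathcal E(a)^2=\sum_{j\le2\rho^2}|H_j(a)|^2 .$$
Empirical averages $\hat H_j(a)$ are *accurate* if $\sum_{j\le98\rho^2}|\hat H_j(a)-H_j(a)|^2\le(\tau/8)^2$.

**Lemma 4.** *Suppose $\mathbb Ey^2\le1$. From accurate estimates at $a$, one can compute a list $\mathcal N(a)$ in time $(2d)^{O(\rho^2)}$ with the following property. For every heavy $\omega$ with $\rho<|\omega-a|\le7\rho$, some $b\in\mathcal N(a)$ satisfies $|\omega-b|^2\le|\omega-a|^2-\rho^2/4$.*

> **Algorithm 2: Random Kitchen Sinks with continuation**
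>
> **Stage 1: Kernel learning.** Start with the set of centers $\mathcal C=\{0\}$. While some $a\in\mathcal C$ is unprocessed:
>
> 1. List all points obtained from $a$ by at most 192 applications of $\mathcal N$, using fresh data at each point.
> 2. For each listed $b$ in turn, add $b$ to $\mathcal C$ if $\hat{\mathcal E}(b)\ge3\tau/8$ and $\mathrm{dist}(b,\mathcal C)\ge5\rho$.
>
> Abort if $|\mathcal C|>1+32/\tau^2$. The learned sampler returns $a+\sqrt{\tau/d}\,g$, with $a$ uniform on $\mathcal C$ and $g\sim N(0,I_d)$.
>
> **Stage 2: Random Kitchen Sinks.** Sample $M$ frequencies. Fit their sines and cosines by least squares on fresh data, with coefficients in the unit Euclidean ball.

**Comparison with Existing Works.** Bullins et al. (2018) and Kammonen et al. (2020) search for good frequencies by Langevin and Metropolis dynamics. Goldreich and Levin (1989) find all large Boolean Fourier coefficients using chosen queries. Stage 1 uses only random examples, and finds the reachable part of the spectrum. The proof of Lemma 4 borrows the idea of reweighting by squared Gaussian linear forms from Barak et al. (2015).

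### 4.1 Recovery and Generalization

**Theorem 5.** *Let $x\sim N(0,I_d)$, and let $y$ be any label with $\mathbb Ey^4\le1$. With $(2d)^{O(\log(1/\tau))}$ examples and time, Stage 1 ends with every reachable frequency within $6\rho$ of $\mathcal C$, with probability at least $0.99$.*

**Theorem 6.** *Let $h$ satisfy Assumption 1, and let $f$ be one draw from the centered Gaussian process with covariance $k_h$. Let $x\sim N(0,I_d)$ and $y=f(x)+z$, where the noise $z$ is independent and centered with $\mathbb Ez^4\le1$. Given $p$, $L$ and $\epsilon\le1/2$, one can choose $\tau=(\epsilon/pL)^{O(p)}$ so that the following holds. Algorithm 2, with Stage 1 run on $y/6$, uses $(d/\tau)^{O(\log(1/\tau))}$ examples, features and time. With probability at least $0.9$ over $f$ and all samples, it returns $\hat f$ with $\|\hat f-f\|\le\epsilon$.*

For fixed $p$ this time is $(dL/\epsilon)^{O(\log(L/\epsilon))}$, although the frequencies may have size of order $L$.

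## 5 Discussion

Continuity of the sampler has a computational consequence. Under unbiased similarity labels, kernels with odd Lipschitz samplers of fixed latent dimension are learnable in polynomial time. Kernels with one isolated frequency are exponentially hard for statistical queries. This is a precise sense in which implicit kernels are easier than finite sets of frequencies.

The separation is between classes of target kernels. We do not show that gradient descent on a sampler attains our bounds. Algorithm 1 returns a positive semidefinite kernel that need not be shift-invariant, and we have not optimized the exponents. For a single task we obtain only quasi-polynomial time, and only for Gaussian inputs. Whether polynomial time is possible there remains open.

## References

Abbe, E., Boix-Adserà, E., Brennan, M., Bresler, G., and Nagaraj, D. (2021). The staircase property: How hierarchical structure can guide deep learning. In *NeurIPS*.

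Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*.

Barak, B., Kelner, J., and Steurer, D. (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. In *STOC*.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

Bullins, B., Zhang, C., and Zhang, Y. (2018). Not-so-random features. In *ICLR*.

Cristianini, N., Shawe-Taylor, J., Elisseeff, A., and Kandola, J. (2002). On kernel-target alignment. In *NIPS*.

Dandi, Y., Vilucchio, M., Arnaboldi, L., Tabanelli, H., and Krzakala, F. (2026). Deep learning as neural low-degree filtering. arXiv:2605.13612.

Diakonikolas, I., Diakonikolas, J., Wang, P., and Zarifis, N. (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

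Diakonikolas, I. and Kane, D. M. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. In *STOC*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kammonen, A., Kiessling, J., Plecháč, P., Sandberg, M., and Szepessy, A. (2020). Adaptive random Fourier features with Metropolis sampling. arXiv:2007.10683.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.

Lanckriet, G., Cristianini, N., Bartlett, P., El Ghaoui, L., and Jordan, M. (2004). Learning the kernel matrix with semidefinite programming. *JMLR*.

Li, C.-L., Chang, W.-C., Mroueh, Y., Yang, Y., and Póczos, B. (2019). Implicit kernel learning. In *AISTATS*.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. In *STOC*.

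Livni, R., Shalev-Shwartz, S., and Shamir, O. (2013). An algorithm for training polynomial networks. arXiv:1304.7045.

Rahimi, A. and Recht, B. (2009). Weighted sums of random kitchen sinks. In *NIPS*.

Shalev-Shwartz, S., Shamir, O., and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*.

Sinha, A. and Duchi, J. (2016). Learning kernels with random features. In *NIPS*.

Song, L., Vempala, S., Wilmes, J., and Xie, B. (2017). On the complexity of learning neural networks. In *NIPS*.

Song, M. J., Zadik, I., and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*.

Wilson, A. and Adams, R. (2013). Gaussian process kernels for pattern discovery and extrapolation. In *ICML*.

Zheng, Z. (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

## A Proof of Theorem 1

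We work in complex $L^2(P)$. Let $g$ be a real feature vector with $\mathbb E\,gg^\top\preceq I$, and put $m=\mathbb E[g\phi_\omega]$. Expanding squares gives, for every complex vector $b$,
$$\|b^\top g-\phi_\omega\|^2+\big(|b|^2-\|b^\top g\|^2\big)=D_g(\omega)+|b-m|^2.\tag{2}$$
Both terms on the left are nonnegative. Taking $b=m$ shows that
$$|m|\le1,\qquad\|m^\top g-\phi_\omega\|^2\le D_g(\omega)\le1.\tag{3}$$

**Sampling.** Fix a layer and condition on the earlier batches. Let $G=\mathbb E\,u_tu_t^\top$ and $A=\mathbb E[s\,w_t(x)w_t(x')^\top]$. Pointwise, $|u_t|^2\le2r^2$ and $|w_t|^2\le2r^3$. Hence
$$\mathbb E|\hat G-G|^2\le4r^4/N,\qquad\mathbb E|\hat A-A|^2\le40r^6/N.$$
By Markov's inequality, with probability at least $1-44Tr^8/N$ every layer satisfies
$$|\hat G-G|\le1/r,\qquad|\hat A-A|\le1/r.\tag{4}$$
The rest of the proof is deterministic on this event. Since $G\preceq\hat G+I/r$, both $w_t$ and $v_t$ have second moment at most $I$.

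**Growing.** Fix $\omega$ and $\omega'=\omega+\Delta$, with $q=|\Delta|^2\le1$. Write $D=D_{v_{t-1}}(\omega)$ and $m=\mathbb E[v_{t-1}\phi_\omega]$.

Since $\mathbb E|v_{t-1}|^2\le r$, the set on which $v_{t-1}$ is replaced by zero has probability at most $1/r$. On that set the approximation error has modulus one. By (3),
$$\|m^\top\bar v_{t-1}-\phi_\omega\|^2\le D+1/r.$$
Let $a=m\otimes(1,i\Delta)$. Then $|a|^2\le2$ and $a^\top u_t=(m^\top\bar v_{t-1})(1+i\Delta^\top x)$. On the unit ball,
$$|1+i\Delta^\top x|\le\sqrt{1+q},\qquad|1+i\Delta^\top x-e^{i\Delta^\top x}|\le q/2.$$
Using $(\alpha+\beta)^2\le(1+q)\alpha^2+(1+1/q)\beta^2$ when $q>0$, we obtain
$$\|a^\top u_t-\phi_{\omega'}\|^2\le\Big(\sqrt{(1+q)(D+1/r)}+\frac q2\Big)^2\le(1+q)^2D+\frac q2+\frac4r .$$

**Whitening.** Put $b=(\hat G+I/r)^{1/2}a$. Then $b^\top w_t=a^\top u_t$, and
$$|b|^2-\|b^\top w_t\|^2=a^*(\hat G-G+I/r)a\le4/r.$$
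Therefore (2) gives
$$D_{w_t}(\omega')\le(1+q)^2D+q/2+8/r.\tag{5}$$

**Pruning.** Let $W$ be the contraction $b\mapsto b^\top w_t$, so that $W^*\phi=\mathbb E[w_t\phi]$. By Assumption 2, $A=W^*KW$. This matrix is positive semidefinite with trace at most one, so $\lambda_{r+1}(A)\le1/r$.

Let $\Pi=I-QQ^\top$. By (4) and Weyl's inequality, $\Pi A\Pi\preceq(3/r)I$. Hence
$$|\Pi W^*\phi_{\omega'}|^2\le\big\|\Pi W^*(K+I/r)W\Pi\big\|\,\big\langle\phi_{\omega'},(K+I/r)^{-1}\phi_{\omega'}\big\rangle\le4\chi_r(\omega').$$
The left side equals $D_{v_t}(\omega')-D_{w_t}(\omega')$. Also $\|K\|\le1$, so $\chi_r\ge1/(2r)$. Combining these facts with (5),
$$D_{v_t}(\omega')\le(1+q)^2D_{v_{t-1}}(\omega)+q/2+20\chi_r(\omega').\tag{6}$$

**Summing.** Given a sequence, put $q_t=|\omega_t-\omega_{t-1}|^2$. If $\sum_tq_t>1$, then (1) follows from $D_v\le1$. Otherwise $\prod_t(1+q_t)^2\le e^2$. Iterating (6) from $D_{v_0}(0)=0$ gives (1), since $e^2/2<4$ and $20e^2<150$. ∎

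## B Proof of Theorem 2

**Lemma 7.** *Let $h$ satisfy Assumption 1, and let $0<\delta\le1/2$. There is a cube $[-R,R]^p$ of Gaussian measure at least $1-\delta^2$ that is divided, up to a null set, into congruent open cubic cells with the following properties. Each cell lies in an orthant and has diameter $\delta/L$. Each has Gaussian measure at least $m_\delta=(\delta/pL)^{Cp}$, where $C\ge1$ is an absolute constant.*

*Proof.* Use the lattice of spacing $a=\delta/(L\sqrt p)$. Let $R$ be the smallest multiple of $a$ exceeding $\sqrt{2\ln(2p/\delta^2)}$. The complement of the cube has measure at most $2pe^{-R^2/2}\le\delta^2$. Each cell has measure at least $(a/\sqrt{2\pi})^pe^{-pR^2/2}$, and $R^2/2\le2\ln(2p/\delta^2)+1/4$. ∎

Apply Theorem 1 with $\eta=0.01$, and work on the event (4). Let $\mu$ be the spectral distribution and let $\bar D=\int D_v\,d\mu$. We first show that it suffices to obtain
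$$\bar D\le\epsilon^2/8,\qquad r\ge4/\epsilon.\tag{7}$$

Let $V$ be the contraction $a\mapsto a^\top v$. By (3), $\|\phi_\omega-VV^*\phi_\omega\|^2\le D_v(\omega)$. Since $K=\int\phi_\omega\phi_\omega^*\,d\mu$, the Hilbert–Schmidt norm of $K-VV^*KVV^*$ is at most $2\sqrt{\bar D}$.

We have $V^*KV=Q^\top AQ\succeq0$. Taking the positive part cannot increase Frobenius distance to this matrix, so (4) gives
$$\|\hat k-k\|\le2\sqrt{\bar D}+1/r\le\epsilon .$$
A function in the unit ball of the reproducing kernel Hilbert space has the form $f=\int\alpha(\omega)\phi_\omega\,d\mu$ with $\|\alpha\|_{L^2(\mu)}\le1$. By Cauchy–Schwarz, $\|f-VV^*f\|\le\sqrt{\bar D}$. Also $|V^*f|\le1$, which proves the last assertion of the theorem.

**Part (a).** The ridge regression identity gives
$$\chi_r(\omega)=\min_\alpha\Big\|\phi_\omega-\int\alpha(\omega')\phi_{\omega'}\,d\mu(\omega')\Big\|^2+\frac1r\|\alpha\|^2_{L^2(\mu)}.$$
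Let $B$ be the closed ball of radius $\delta$ around $\omega$, and take $\alpha=\mathbf 1_B/\mu(B)$. Since $\|\phi_\omega-\phi_{\omega'}\|\le|\omega-\omega'|$, we get $\chi_r(\omega)\le\delta^2+1/(r\mu(B))$.

Draw $\nu\sim N(0,I_p)$ and put $\omega_t=h(t\nu/T)$. Then $\omega_T\sim\mu$, and almost surely each step has length at most $L|\nu|/T$. If $\nu$ lies in the cube of Lemma 7, then almost surely each $t\nu/T$ with $t\ge1$ lies in a cell. The ball of radius $\delta$ around $\omega_t$ then has $\mu$-measure at least $m_\delta$. Using (1) in this case and $D_v\le1$ otherwise,
$$\bar D\le\delta^2+\frac{4pL^2}{T}+150T\Big(\delta^2+\frac1{rm_\delta}\Big).$$
Choose
$$T=\lceil64pL^2/\epsilon^2\rceil,\qquad\delta^2=\epsilon^2/(5000T),\qquad r=\lceil1/(\delta^2m_\delta)\rceil.$$
Then (7) holds, and $T,r,N\le(pL/\epsilon)^{O(p)}$. All matrices have at most $r(d+1)$ rows, which gives the running time.

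**Part (b).** Draw $\omega\sim\mu$ and put $\omega_t=t\omega/T$. The uniform law on $[0,t/T]$ is at most $T/t$ times the uniform law on $[0,1]$. Hence the law of $\omega_t$ is at most $(T/t)\mu$. Moreover,
$$\int\chi_r\,d\mu=\sum_j\frac{\lambda_j}{1+r\lambda_j}\le\frac nr+\sum_{j>n}\lambda_j .$$
Averaging (1) gives
$$\bar D\le\frac{4u}T+150T^2\Big(\frac nr+\sum_{j>n}\lambda_j\Big).$$
Choose $T=\lceil64u/\epsilon^2\rceil\le65u/\epsilon^2$ and $r=\lceil4800nT^2/\epsilon^2\rceil$. The assumed eigenvalue tail is at most $\epsilon^2/(4800T^2)$, so (7) holds. ∎

## C Proof of Theorem 3

We use the average correlation method of Blum et al. (1994).

**Decorrelation.** The characteristic function of $P$ is
$$\hat P(w)=\Gamma(d/2)(2/|w|)^{d/2-1}J_{d/2-1}(|w|).$$
The bounds $|J_{d/2-1}|\le1$ and $\Gamma(z)\le z^{z-1}$ for $z\ge1$ give $|\hat P(w)|^2\le(d/|w|)^{d-2}$.

Put $R=d\Lambda^2$. Fix $\omega$ with $|\omega|=R$, and let $\omega'$ have a rotation-invariant law. If $|\omega-\omega'|<d\Lambda$, the angle between the two vectors is at most $\arcsin(1/\Lambda)$. A spherical cap of this radius has measure at most $\Lambda^{1-d}$. Therefore
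$$\mathbb E|\hat P(\omega-\omega')|^2\le2\Lambda^{2-d}.\tag{8}$$

**The hard samplers.** Let $O$ be a uniformly random orthogonal matrix, let $M=400d^2\Lambda^3$, and let $\mathrm{proj}$ be the projection onto the unit ball. Define
$$h_O(\nu)=R\,O\,\mathrm{proj}(M\nu_1,\Lambda\nu_2,\dots,\Lambda\nu_p,0,\dots,0).$$
This map is odd and has Lipschitz constant at most $RM=L$. Its value has norm $R$ except with probability at most $M^{-1}\Lambda^{1-p}\le\Lambda^{-p}$.

Write $k_O$ for its kernel and $\mu_O$ for its spectral distribution. Then
$$\langle k_O,k_{O'}\rangle=\iint|\hat P(\omega-\omega')|^2\,d\mu_O(\omega)\,d\mu_{O'}(\omega')\in[0,1].$$
For independent $O$ and $O'$, (8) bounds its mean by $\beta=3\Lambda^{-p}$. The operator norm of $\mathbb E[k_O\otimes k_O]$ is at most its Hilbert–Schmidt norm. Consequently, whenever $\|g\|\le1$,
$$\mathbb E\langle g,k_O\rangle^2\le\big(\mathbb E\langle k_O,k_{O'}\rangle^2\big)^{1/2}\le\sqrt\beta.\tag{9}$$

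Next put $\omega_O=ROe_1$. With probability at least $0.96$ we have $|\nu_1|\ge1/20$, and then
$$|h_O(\nu)-\mathrm{sign}(\nu_1)\omega_O|\le20R\Lambda|\nu|/M=|\nu|/(20d).$$
Since $|x-x'|\le2$, the kernel $k_O$ is uniformly within $0.1+0.08$ of $\cos(\omega_O^\top(x-x'))$. The latter has squared norm $(1+|\hat P(2\omega_O)|^2)/2\ge1/2$. Hence $\|k_O\|\ge1/2$.

**Part (a).** Fix the algorithm's internal randomness. Each query has the form $g_0(x,x')+s\,g_1(x,x')$ with $|g_1|\le1$. The answer $\mathbb Eg_0$ is valid unless $|\langle g_1,k_O\rangle|>\zeta$, and the oracle gives it whenever it is valid.

Consider the run that receives only these answers. Its queries and its output $\hat k$ do not depend on $O$. If $\|\hat k-k_O\|\le1/4$, then
$$\langle\hat k/\|\hat k\|,k_O\rangle^2\ge1/4-1/16>\zeta^2.$$
By (9) and a union bound, the probability of success is at most $(q+1)\sqrt\beta/\zeta^2$. The cost is therefore at least $1/(2\sqrt\beta)\ge\Lambda^{p/2}/4$.

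**Part (b).** Apply the same argument to $\cos(\omega_O^\top(x-x'))$ with $\Lambda=2$. Now (8) gives $\beta=2^{3-d}$.

**Part (c).** Take $p=1$ and $\Lambda=2$. Let $\Pi_U$ be the projection onto $U$, and let $K_O$ be the operator of $k_O$. The hypothesis implies, for every $O$,
$$\mathrm{tr}(\Pi_UK_O)\ge\|\Pi_UK_O\Pi_U\|_{\mathrm{HS}}\ge\sqrt{3/16}.$$
Frequencies of norm less than $R$ contribute at most $1/M$ to this trace. By (8), the remaining part of $\mathbb EK_O$ has squared Hilbert–Schmidt norm at most $2^{3-d}$. Thus $\sqrt{3/16}\le1/M+\sqrt{2^{3-d}\dim U}$, which gives the claim. ∎

## D Proofs of Lemma 4 and Theorem 5

Parseval's identity gives $\sum_j|H_j(a)|^2\le\mathbb Ey^2\le1$. Write $w=|w|\theta$, and let $\pi_j$ be the Poisson probabilities with mean $|w|^2$. The Hermite generating function gives
$$c(a+w)=\sum_{j\ge0}(-i)^j\sqrt{\pi_j}\,\langle H_j(a),\theta^{\otimes j}\rangle.\tag{10}$$

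We use two standard facts. A Poisson variable $X$ of mean $\lambda$ satisfies $\Pr(X\le\lambda/2)\le e^{-\lambda/8}$ and $\Pr(X\ge2\lambda)\le e^{-\lambda/3}$. A polynomial $g$ of degree $J$ in Gaussian variables satisfies $\|g\|_{L^4}\le3^{J/2}\|g\|$ (Janson, 1997).

### D.1 Proof of Lemma 4

Let $w=\omega-a$. The Poisson mass outside $\mathcal J=[\rho^2/2,98\rho^2]$ is at most $2e^{-\rho^2/8}\le\tau^2/4$. By (10), Cauchy–Schwarz and accuracy,
$$\sum_{j\in\mathcal J}|\langle\hat H_j(a),\theta^{\otimes j}\rangle|^2\ge(3\tau/8)^2,\qquad\sum_{j\in\mathcal J}|\hat H_j(a)|^2\le(9/8)^2 .$$
So for some $j\in\mathcal J$, the real or imaginary part $S$ of $\hat H_j(a)$ is nonzero and has *overlap* $\langle S,\theta^{\otimes j}\rangle^2/|S|^2\ge\tau^2/9$.

Fix a multiset $\mathcal G$ of $O(d^8)$ vectors whose uniform distribution matches the moments of $N(0,I_d)$ through order four. For example, use four-wise independent bits and trits to make coordinates equal to $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$.

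Consider any real symmetric tensor $S$ of order $j\ge1$ with $|S|=1$, and let $S[g]$ be its contraction with a vector $g$. Write
$$|S[g]|^2=g^\top\Sigma g,\qquad\langle S[g],\theta^{\otimes(j-1)}\rangle=z^\top g,\qquad\alpha=z^\top\theta=\langle S,\theta^{\otimes j}\rangle .$$
Here $\Sigma\succeq0$ and $\mathrm{tr}\,\Sigma=1$. There are two cases.

If $\theta^\top\Sigma\theta\ge1/4$, every orthonormal eigenbasis of $\Sigma$ contains a vector $e$ with $|e^\top\theta|\ge1/2$.

Otherwise, averaging over $g\in\mathcal G$ gives
$$\mathbb E\Big[(\theta^\top g)^2\big((z^\top g)^2-2\alpha^2g^\top\Sigma g\big)\Big]=|z|^2+2\alpha^2-2\alpha^2(1+2\theta^\top\Sigma\theta).$$
This is positive when $\alpha\ne0$, because $|z|^2\ge\alpha^2$. So some $S[g]$ is nonzero and has more than twice the overlap of $S$.

Overlap never exceeds one. The first case therefore occurs after at most $\log_2(9/\tau^2)$ contractions. This number is less than $\rho^2/2-1$, so the order stays positive.

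To build $\mathcal N(a)$, enumerate all degrees in $\mathcal J$, both parts of each tensor, and all sequences of at most $\log_2(9/\tau^2)$ contractions from $\mathcal G$. For each nonzero result, list the points $a\pm\rho e/2$, where $e$ ranges over an eigenbasis of its matrix $\Sigma$. This takes time $(2d)^{O(\rho^2)}$. One listed point $b$ satisfies
$$|\omega-b|^2\le|w|^2-\rho|w|/2+\rho^2/4\le|w|^2-\rho^2/4.\qquad∎$$

### D.2 Proof of Theorem 5

Assume first that all estimates are accurate.

**Number of centers.** Let $\mathcal V_a$ be the space of functions $\phi_ag$, where $g$ is a complex polynomial of degree at most $J=2\rho^2$. Then $\mathcal E(a)$ is the norm of the projection of $\mathbb E[y\mid x]$ onto $\mathcal V_a$.

If $g$ and $g'$ are such polynomials of unit norm, then $g\overline{g'}$ has degree at most $2J$ and norm at most $3^J$. The projection of $\phi_w$ onto degree at most $2J$ has squared norm
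$$\sum_{j\le2J}\pi_j\le4^J\sum_j2^{-j}\pi_j=4^Je^{-|w|^2/2}.$$
Thus, when $|a-b|\ge5\rho$, unit vectors in $\mathcal V_a$ and $\mathcal V_b$ have inner product of modulus at most
$$6^Je^{-25\rho^2/4}\le e^{-2\rho^2}\le\tau^2/32.$$
Every added center has $\mathcal E\ge\tau/4$. If $m$ centers are added, the Gram matrix of the normalized projections has norm at most $1+m\tau^2/32$. Hence $m\tau^2/16\le1+m\tau^2/32$, so $m\le32/\tau^2$ and the algorithm does not abort.

**Covering.** If $\omega$ is heavy and $|\omega-b|\le\rho$, then (10) gives $\tau\le\mathcal E(b)+e^{-\rho^2/6}$. Thus $\mathcal E(b)\ge\tau/2$ and $\hat{\mathcal E}(b)\ge3\tau/8$.

We induct along a chain, starting from $0\in\mathcal C$. If $\omega_{i-1}$ is within $6\rho$ of a center $a$, then $|\omega_i-a|\le7\rho$. By Lemma 4, at most $4(49-1)=192$ steps lead from $a$ to a point $b$ within $\rho$ of $\omega_i$. This point passes the test on $\hat{\mathcal E}$. It is therefore either added or already within $5\rho$ of a center. In both cases $\omega_i$ is within $6\rho$ of $\mathcal C$.

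**Sampling.** While the estimates remain accurate, the algorithm visits $(2d)^{O(\rho^2)}$ points. Put $J'=98\rho^2$. There are at most $(d+1)^{J'}$ orthonormal Hermite polynomials $g$ of degree at most $J'$, and each satisfies $\mathbb E[y^2g^2]\le3^{J'}$. With $N$ fresh examples, the expected total squared error at a point is thus at most $(3(d+1))^{J'}/N$. Markov's inequality and a union bound show that $N=(2d)^{O(\rho^2)}$ suffices. ∎

## E Proof of Theorem 6

Apply Lemma 7 with $\delta=\epsilon/100$. Put $m=m_\delta$ and $\tau=m^{3/2}/1200$. There are at most $1/m$ cells. For each cell $I$, let $\omega_I$ be the value of $h$ at its center.

We may represent the process as
$$f=\mathrm{Re}\int\phi_{h(\nu)}\,dZ(\nu),$$
where the real and imaginary parts of $Z$ are independent white noises with control measure $N(0,I_p)$. Set $f_0=\mathrm{Re}\sum_IZ(I)\phi_{\omega_I}$. Then
$$\mathbb E\|f\|_{L^4}^4=3,\qquad\mathbb E\|f-f_0\|^2\le2\delta^2,\qquad\mathbb E\sum_I|Z(I)|\le\sqrt{2/m}.$$
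By Markov's inequality, with probability at least $0.97$,
$$\mathbb E\big[(y/6)^4\mid f\big]\le1,\qquad\|f-f_0\|\le15\delta,\qquad\sum_I|Z(I)|\le150/\sqrt m.\tag{11}$$

**The spectrum is reachable.** For $\nu\in I$,
$$\mathbb E_x\big[\cos(\omega_I^\top x)\cos(h(\nu)^\top x)\big]\ge\tfrac12e^{-\delta^2/2}.$$
Hence, for the label $y/6$, the variable $\mathrm{Re}\,c(\omega_I)$ is a centered Gaussian with standard deviation at least $\sqrt m/13$. Its modulus is below $\tau$ with probability at most $12\tau/\sqrt m$. So all $\omega_I$ are heavy with probability at least $0.99$.

Each cell is joined to a cell at the origin by face-adjacent cells in the same orthant. The corresponding frequencies form a chain from $0$ with steps at most $\delta$. Thus every $\omega_I$ is reachable. By Theorem 5, with probability at least $0.99$ we can write each of them as $\omega_I=a_I+w_I$, with $a_I\in\mathcal C$ and $|w_I|\le6\rho$.

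**The sampler represents $f_0$.** Put $\sigma^2=\tau/d$ and $J=800\rho^2$. For $w=|w|\theta$ with $|w|\le6\rho$, define
$$\alpha_w(g)=\sum_{j<J}\frac{(|w|/\sigma)^j}{j!}\,\mathrm{He}_j(\theta^\top g).$$
For $g\sim N(0,I_d)$, we have $\mathbb E\alpha_w^2\le\sigma^{-2J}e^{36\rho^2}$, and Gaussian integration by parts gives
$$\mathbb E_g\big[\alpha_w(g)\phi_{\sigma g}(x)\big]=e^{-\sigma^2|x|^2/2}\sum_{j<J}\frac{(iw^\top x)^j}{j!}.\tag{12}$$
The Taylor remainder of $\phi_w$ has norm at most
$$\frac{\|(w^\top x)^J\|}{J!}\le\Big(\frac{2e|w|^2}{J}\Big)^{J/2}\le2^{-J}\le\tau.$$
Also $\|1-e^{-\sigma^2|x|^2/2}\|\le\sigma^2d=\tau$. So the function in (12) is within $2\tau$ of $\phi_w$.

Now let $a$ be uniform on $\mathcal C$, and set
$$\alpha(a,g)=|\mathcal C|\sum_{I:\,a_I=a}Z(I)\,\alpha_{w_I}(g),\qquad f_1=\mathrm{Re}\,\mathbb E_{a,g}\big[\alpha(a,g)\phi_{a+\sigma g}\big].$$
By (11), $\|f_1-f_0\|\le300\tau/\sqrt m\le\delta$. Moreover, $\mathbb E|\alpha|^2\le B^2$ for a known bound $B=(d/\tau)^{O(\log(1/\tau))}$.

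**Stage 2.** Replace the expectation defining $f_1$ by the average $f_2$ over the $M$ sampled frequencies. Both $\|f_2-f_1\|^2$ and the squared norm of the coefficient vector of $f_2$ have expectation at most $B^2/M$. Take $M=\lceil200B^2/\delta^2\rceil$. With probability at least $0.99$ both are at most $\delta^2$. Then $f_2$ is feasible and $\|f_2-f\|\le17\delta$.

The vector of sines and cosines has squared norm $M$, and $\mathbb E[y^2\mid f]\le36$. With $N$ examples, its empirical second moment and its empirical correlation with $y$ therefore have expected squared errors $O(M^2/N)$. Up to a term independent of the coefficients, these two quantities determine the empirical squared loss.

For a suitable $N=O(M^2/\delta^4)$, constrained least squares thus has excess risk at most $\delta^2$ over $f_2$, with probability at least $0.99$. Hence $\|\hat f-f\|\le18\delta\le\epsilon$. The total failure probability is at most $0.07$, and all resources are bounded by $(d/\tau)^{O(\log(1/\tau))}$. ∎
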